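\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}[1]{\medskip\par\noindent{\bf Proof#1:}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mfb}{M^{\mathrm{fb}}_Q}
\newcommand{\Mbl}{M^{\mathrm{bl}}_Q}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title{The Value of Feedback in AoII-Optimum Sampling of CTMC Sources over an Exponential-Delay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor reports a finite continuous-time Markov chain (CTMC) over a channel with exponential service rate $\mu$ to a monitor that keeps the last delivered value. The known policies that minimize the age of incorrect information (AoII) in this system need instantaneous feedback. They also send only \emph{fresh} packets, which carry the current state and are dropped when it changes. We determine the worst-case value of this feedback over all sources with exit rates at most $\sigma$. With fresh packets and no sampling constraint, removing feedback multiplies the minimum average AoII by $\Theta(\sqrt{1+\sigma/\mu})$ in the worst case, so on a slow channel no amount of sampling replaces it. With fresh packets, a budget $b$ with feedback and a budget $\beta b$ without it, where $\beta\ge3$, the worst-case factor is $1+(\mu/b)e^{-\beta(1+\mu/\sigma)}$ up to constants that depend only on $\sigma/\mu$. Both losses come from the freshness rule. If old values may be kept in service and re-sent, every feedback policy has an explicit feedback-free counterpart with at most twice as many packets, exactly the same expected distortion at every time, and at most $43$ times the average AoII. This holds for every $\mu$ and does not require a Markov source.
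\end{abstract}

\section{Introduction}
A sensor watches a finite-state continuous-time Markov chain (CTMC) and reports its state to a remote monitor over a channel with exponential service times. The monitor's estimate is judged by the age of incorrect information (AoII) \cite{maatouk}, the time since the estimate was last correct. Cosandal, Akar and Ulukus \cite{source} posed the problem of minimizing the average AoII of a general CTMC under a sampling budget. They found that the optimum policy transmits when the AoII passes a threshold that depends on the source state and on the estimate. Their model makes two assumptions. A perfect reverse channel reports each delivery at once, and packets are \emph{fresh}: a packet carries the current state and is dropped when that state changes. Without the reverse channel, the sensor knows neither the estimate nor the AoII, and it cannot evaluate the threshold rule.

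Later work on general Markov sources has retained the reverse channel. The full family of thresholds is optimized in \cite{journal}, phase-type delays in discrete time are treated in \cite{dual}, and hybrid ARQ is treated in \cite{harq}. AoII without feedback is studied in \cite{munari} for two-state sources sharing a slotted ALOHA channel. Imperfect and implicit feedback are considered for related tracking and control problems in \cite{vilni} and \cite{planchon}. For the ordinary age of information of an energy harvesting sensor on an erasure channel, the optima with and without feedback differ by less than a factor of two \cite{feng}. To the best of our knowledge, no comparison of this kind is known for the AoII of general sources.

This paper asks how much of the performance in \cite{source} is owed to feedback. General sources behave very differently from the setting of \cite{feng}. A frequently revisited state can remain a good estimate for a long time, so it matters whether one particular packet arrived. All of our policies run a feedback policy on a simulated channel and let the real system follow it. This device is a continuous-time analogue of the decoupled tangent sequences of probability theory \cite{decoupling}. Following a simulated system has also been used for restless bandits \cite{hong}.

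Let $\mu$ be the service rate, let $\sigma$ bound the exit rates of the source, and put $\kappa=\sigma/\mu$. We prove three results. 1) With fresh packets and unlimited sampling, feedback is worth a factor $\Theta(\sqrt{1+\kappa})$ in the worst case. The upper bound does not depend on the number of states. 2) With fresh packets, fixed $\kappa$, and a budget multiplier of at least three, we find the worst-case trade-off between extra samples and extra AoII up to constants. As the budget $b$ tends to zero, a bounded loss needs, and is achieved by, a multiplier $\frac{\sigma}{\sigma+\mu}\ln(\mu/b)-O(1)$. 3) Once old values may be kept in service and re-sent, feedback is worth at most absolute constants in rate and in AoII, for every source and every $\mu$. In particular, the policies of \cite{source,journal} can then be run without a reverse channel, at a bounded loss and with no further optimization.

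\section{System Model}\label{sec:model}
The source $X(t)$ is a stationary irreducible CTMC with generator $Q$ and right-continuous paths. It leaves state $i$ at rate $\sigma_i$. Let $\mathcal Q_\sigma$ be the set of such generators, on any finite number $N\ge2$ of states, with $\max_i\sigma_i\le\sigma$. We write $\Prob_k$ and $\E_k$ for the chain started at $k$, and $\tau_k=\inf\{t\ge0:X(t)=k\}$.

The channel holds one packet. We represent it by a Poisson process of \emph{ticks} with rate $\mu$, independent of the source. A packet that is in service at a tick is delivered. The estimate $\hat X(t)$ is the last delivered value, with $\hat X(0)=X(0)$, and
\begin{align}
\mathrm{AoII}(t)=t-\sup\{s\le t: X(s)=\hat X(s)\}.
\end{align}
The integral of the AoII is called the \emph{area}. It is half the sum of the squared lengths of the mismatch periods.

A policy may start, replace or cancel a packet, finitely often in bounded time. It is causal, knows $Q$ and $\mu$, and may randomize. Every packet started counts as one sample. With $n(T)$ samples in $[0,T]$, we define
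\begin{align}
\mathrm{MAoII}=\limsup_{T\to\infty}\frac1T\,\E\int_0^T\mathrm{AoII}(t)\,dt,\qquad R=\limsup_{T\to\infty}\frac{\E\,n(T)}T .
\end{align}
A \emph{feedback} policy observes the source and the deliveries. A \emph{blind} policy observes only the source. Under a \emph{fresh} policy, each packet carries the current state and is dropped at the next jump of the source. Under a \emph{relaxed} policy, a packet may carry any value and stays in service until it is delivered, replaced or cancelled.

For $0<b\le\infty$, let $\Mfb(b)$ be the infimum of MAoII over fresh feedback policies with $R\le b$. This is the problem of \cite{source}. Let $\Mbl(b)$ be the same infimum over fresh blind policies. Both are positive, because a unit interval with no tick and exactly one jump, located in its middle third, has area at least $1/18$ under every policy.

Below, $c$ and $C$ denote positive absolute constants, and $c_\kappa$ and $C_\kappa$ depend only on $\kappa=\sigma/\mu$. Their values may change from line to line.

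\begin{theorem}\label{th:unlimited}
For all $\sigma,\mu>0$,
\begin{align}
c\sqrt{1+\kappa}\ \le\ \sup_{Q\in\mathcal Q_\sigma}\frac{\Mbl(\infty)}{\Mfb(\infty)}\ \le\ C\sqrt{1+\kappa}.
\end{align}
\end{theorem}

\begin{theorem}\label{th:budget}
For all $\sigma,\mu>0$, $0<b<\infty$ and $\beta\ge3$,
\begin{align}
c_\kappa\Big(1+\frac\mu b\,e^{-\beta(1+1/\kappa)}\Big)\ \le\ \sup_{Q\in\mathcal Q_\sigma}\frac{\Mbl(\beta b)}{\Mfb(b)}\ \le\ C_\kappa\Big(1+\frac\mu b\,e^{-\beta(1+1/\kappa)}\Big).
\end{align}
Sources with at most four states suffice for the lower bound.
\end{theorem}

\begin{theorem}\label{th:relaxed}
Let $X$ be any finite-valued right-continuous process that is independent of the channel and jumps finitely often in bounded time. For every feedback policy, fresh or relaxed, there is a blind relaxed policy such that, for every $T\ge0$:
\begin{enumerate}
\item[(i)] its expected number of samples in $[0,T]$ is at most twice that of the feedback policy;
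\item[(ii)] the joint law of the source path and $\hat X(T)$ is the same under the two policies;
\item[(iii)] its expected area over $[0,T]$ is at most $43$ times that of the feedback policy.
\end{enumerate}
\end{theorem}

\begin{remark}
By (ii), the error probability, the mean square error and every other expected distortion between $X(t)$ and $\hat X(t)$ are preserved exactly. A blind policy does not react to the channel, so one stream of packets gives these guarantees to any number of monitors, each behind its own channel of rate $\mu$. All three upper bounds also apply with delayed or noisy feedback, which the sensor can ignore.
\end{remark}

From now on we scale time so that $\mu=1$ and $\sigma=\kappa$. In each construction, the blind sensor runs a given feedback policy on the true source, but over a simulated channel with independent ticks. We call this the \emph{shadow} system. Its estimate $Y$ and its AoII $\Delta$ have the same law as under the given policy. The real estimate and AoII are $\hat X$ and $\hat\Delta$.

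A fresh blind sensor is \emph{armed} from each sample until the next jump or cancellation. A real tick at an armed time is an \emph{update}. After an update $\hat X=X$, and $\hat X$ changes only at updates.

We use the strong Markov property and the compensation formula \cite{bremaud}: for a nonnegative predictable process $H$, the sum of $H$ over the ticks has the same mean as $\int H\,dt$. The next lemma is proved in Appendix~\ref{app:tools}.

\begin{lemma}\label{lem:tools}
(a) Suppose that a procedure runs in stages. Given the past at the start of a stage, let its length have second moment at most $v$, and let it be the last stage with probability at least $p$. Then the total length has second moment at most $4v/p^2$.

(b) Let $\mathcal Z$ be an adapted set of times, and call the maximal intervals of $[0,T]\setminus\mathcal Z$ gaps. Let $s_1<s_2<\cdots$ be stopping times without accumulation. Suppose that, given the past at $s_n$, the set $\mathcal Z$ meets $[s_n,s_{n+1})$ with probability at least $p$. Cut the gaps into pieces at the times $s_n$. Then
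\begin{align}
\E\sum|\mathrm{gap}|^2\le\frac8p\,\E\sum|\mathrm{piece}|^2 .
\end{align}

(c) Suppose that every tick between two stopping times resets the AoII, and let $D$ be the time between them. The area of this stretch, with the AoII counted from zero at its start, has mean at most $1+\E D$.
\end{lemma}

\section{Unconstrained System}\label{sec:unlimited}
In this section, we prove the upper bound of Theorem~\ref{th:unlimited}. The lower bound is in Appendix~\ref{app:star}. The difficulty is that a good estimate may be a state that is visited often but briefly, and is therefore hard to deliver fresh. A sensor with feedback resets the AoII with other states until it hears that the good one has arrived. A blind sensor that keeps doing this overwrites the good estimate.

Enlarging $\sigma$ enlarges $\mathcal Q_\sigma$, so we may assume $\kappa\ge81$. Put $\theta=\sqrt\kappa$ and $\eta=1/100$. Let $a_k(t)$ be the time since the source was last at $k$, and define
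\begin{align}
f(k)=\E_k\int_0^3a_k(t)\,dt\le\frac92 .
\end{align}
We call $k$ \emph{stable} if $f(k)\le\eta$. Stable states obey the following dichotomy, proved in Appendix~\ref{app:classes}.

\begin{lemma}\label{lem:classes}
The stable states split into classes such that $\Prob_j(\tau_k\le1)\ge0.9$ when $j$ and $k$ are in the same class, and $\Prob_j(\tau_k\le1)\le0.1$ when they are in different classes. From a stable state $k$, the expected number of other classes visited during $[0,1]$ is at most $3f(k)$.
\end{lemma}

In each class $\alpha$, choose as \emph{anchor} a state that minimizes $f$, and let $f_\alpha$ be the minimum. For the classes with $f_\alpha\le\eta/\theta$, define
\begin{align}
\delta_\alpha=\theta f_\alpha\le\eta,\qquad G_\alpha=\{k\in\alpha:f(k)\le\delta_\alpha\},\qquad o_\alpha=\max_x\E_x\int_0^1\one\{X(t)\in G_\alpha\}\,dt .
\end{align}
Thus $G_\alpha$ contains the states of the class that are at most $\theta$ times worse than its anchor. The blind policy is Algorithm~\ref{alg:blind}, in which the shadow is any fresh feedback policy.

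\begin{algorithm}
\caption{Fresh blind policy with unlimited sampling}\label{alg:blind}
\begin{algorithmic}
\State \textbf{Step 1 (default stretch):} Stay armed in every state. After at least one time unit, go to Step 2 as soon as $f(Y(t))\le\eta/\theta$ and $X(t)$ is the anchor of the class $\alpha$ of $Y(t)$.
\State \textbf{Step 2 (episode of class $\alpha$):} Be armed exactly when $X(t)\in G_\alpha$. Return to Step 1 once the source has avoided $G_\alpha$ for $\sqrt\theta$ consecutive time units.
\end{algorithmic}
\end{algorithm}

Divide each default stretch into unit \emph{slots}, the last of which may be shorter. Divide each episode into \emph{blocks} as follows. A block that starts at time $s$ ends at the first visit to the anchor at or after $s+2$, or at the end of the episode if that comes first. Every block starts at the anchor and lasts at least two units. Appendix~\ref{app:area} proves the following.

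\begin{lemma}\label{lem:area}
Counting only the slots, blocks and episodes that begin by time $T$,
\begin{align}
\E\int_0^T\hat\Delta\,dt\le C\,\E\Big[\#\{\text{slots}\}+\sum_{\text{blocks}}\delta_\alpha+\sum_{\text{episodes}}o_\alpha^{-2}\Big].\label{eq:three}
\end{align}
Each block is the last of its episode with conditional probability at most $2f_\alpha$. Moreover, $1/o_\alpha\le\max\{2,8\theta\delta_\alpha\}$.
\end{lemma}

\begin{Proof}{ of the upper bound in Theorem~\ref{th:unlimited}}
Let $\mathcal A=\E\int_0^{T+6}\Delta\,dt$. We show that each term in \eqref{eq:three} has mean at most $C\theta(\mathcal A+\theta)$. Dividing by $T$ and optimizing over the shadow policy then gives the bound.

For a stopping time $s$, put
\begin{align}
\omega(s)=f(Y(s))+\one\{X(s)\text{ and }Y(s)\text{ are stable and in different classes}\}.
\end{align}
With probability $e^{-4}$, independently of the source, there is no shadow tick in $(s,s+4]$, and $Y$ keeps its value $k$. If the source then avoids $k$ on $[s,s+1]$, the shadow area is at least $1/2\ge f(k)/9$. Otherwise, the three units after the first visit to $k$ have expected area $f(k)$. When the indicator equals one, the first case has probability at least $0.9$. Hence the conditional expected shadow area on $[s,s+4]$ is at least $c\,\omega(s)$. For stopping times $s_i$ that are at least one unit apart, it follows that
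\begin{align}
\E\sum_{s_i\le T+2}\omega(s_i)\le C\mathcal A.\label{eq:charge}
\end{align}
If $X(s)\in G_\alpha$, then $\omega(s)\ge f_\alpha$. If in addition $Y(s)\notin G_\alpha$, then $\omega(s)\ge\delta_\alpha$. Both facts follow by considering whether $Y(s)$ is unstable, in $\alpha$, or in another class.

\emph{Blocks.} Applying \eqref{eq:charge} to the starts of the blocks gives $\E\sum f_\alpha\le C\mathcal A$, and so $\E\sum\delta_\alpha\le C\theta\mathcal A$. By Lemma~\ref{lem:area}, the expected number of episodes that begin by $T+2$ is at most $1+C\mathcal A$.

\emph{Slots.} By \eqref{eq:charge}, the expected number of slots that start with $f(Y)>\eta/\theta$ is at most $C\theta\mathcal A$. The first slots of the default stretches number at most one more than the episodes. Consider any other slot, starting at $s$. With conditional probability at least $0.9e^{-2}$, there is no shadow tick in $(s,s+2]$, and the source either avoids $Y(s)$ on $[s,s+1]$ or reaches the anchor of its class by $s+2$. In the first case the shadow has area at least $1/2$ on $[s,s+1]$. In the second case an episode begins in $[s,s+2]$. The expected number of these slots is therefore at most $C(1+\mathcal A)$.

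\emph{Episodes.} If $\theta\delta_\alpha<1$, then $o_\alpha^{-2}\le64$, and the bound on the number of episodes suffices. For the other episodes, write $w_\alpha=\delta_\alpha/o_\alpha$. Lemma~\ref{lem:area} gives
\begin{align}
o_\alpha^{-2}\le8\theta w_\alpha,\qquad w_\alpha\le8\theta\delta_\alpha^2\le\theta.
\end{align}
It remains to show that their weights $w_\alpha$ have expected total at most $C\mathcal A+\theta$.

Such an episode starts with $Y\in G_\alpha$, because $f(Y)\le\eta/\theta\le\delta_\alpha$. Consider the maximal stay of $Y$ in $G_\alpha$ that contains its start. If the previous episode also started during this stay, it had class $\alpha$ and ended with $\sqrt\theta$ units on which $X\notin G_\alpha$ and $Y\in G_\alpha$. Those units have shadow area at least $\theta/2\ge w_\alpha/2$, and we charge the weight to them. Otherwise we charge it to the entry of $Y$ into $G_\alpha$. A stay that begins at time zero contributes at most $\theta$.

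Since the shadow is fresh, the compensation formula bounds the expected weight of all entries by
\begin{align}
\E\int_0^T\sum_\alpha w_\alpha\one\{X(t)\in G_\alpha,\ Y(t)\notin G_\alpha\}\,dt.\label{eq:entries}
\end{align}
Let $s_1$ be the first time at which the integrand is positive, and let $s_{i+1}$ be the first such time at or after $s_i+1$. Suppose that $X(s_i)\in G_\alpha$. On $[s_i,s_i+1]$, a class $\alpha'$ contributes on average at most $w_{\alpha'}o_{\alpha'}=\delta_{\alpha'}$ times the probability that it is visited. By Lemma~\ref{lem:classes}, the total is at most $\delta_\alpha+3\eta f(X(s_i))\le2\delta_\alpha\le2\omega(s_i)$. Now \eqref{eq:charge} bounds \eqref{eq:entries} by $C\mathcal A$.
\end{Proof}

\section{Rate-Constrained System}\label{sec:budget}
Under a small budget, the danger is that a rare change of estimate is lost without the sensor noticing. The remedy is repetition, for a duration that depends on the state being sent. The matching lower bound is in Appendix~\ref{app:four}.

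\begin{Proof}{ of the upper bound in Theorem~\ref{th:budget}}
Let the shadow be a fresh feedback policy with $R\le b$. It alternates between mismatch periods and \emph{in-sync intervals}, on which $X=Y$. Given the past at its start, an in-sync interval with value $j$ has an exponential length with rate $\sigma_j$. Put
\begin{align}
K_j=(\beta-2)(1+1/\sigma_j),\qquad P=\lceil\kappa/b\rceil,\qquad\epsilon=e^{-(\beta-3)(1+1/\kappa)}.
\end{align}
Since $x^2e^{-x}\le1$ for $x\ge0$, we have $e^{-K_j}\max\{1,\sigma_j^{-2}\}\le\epsilon$.

The blind sensor samples at the start of certain \emph{selected} in-sync intervals and is armed throughout them. Whenever $Y$ changes to a value $j$, and also at time zero, it begins a \emph{burst}: it selects every in-sync interval until their total length has reached $K_j$ or $Y$ changes again. In addition, it selects every $P$th in-sync interval.

\emph{Sampling rate.} A burst for $j$ uses on average at most $1+\sigma_jK_j\le(\beta-1)(1+\sigma_j)$ samples. A shadow sample of $j$ is delivered with probability at most $1/(1+\sigma_j)$. The bursts therefore use a rate of at most $(\beta-1)b$. Each in-sync interval ends with a jump, so the periodic selections use a rate of at most $\kappa/P\le b$. The total is at most $\beta b$.

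\emph{Area.} We apply Lemma~\ref{lem:tools}(b) to $\mathcal Z=\{t:X(t)=Y(t)=\hat X(t)\}$, with $s_n$ the start of the $n$th selected interval and $p=1/(1+\kappa)$. Every real mismatch period lies in a gap of $\mathcal Z$.

On the cycle $[s_n,s_{n+1})$, $Y$ has a constant value $j$. The cycle consists of one selected interval, at most $P$ shadow mismatch periods, and fewer than $P$ unselected in-sync intervals. Denote the lengths of the latter two kinds by $G$ and $H$, respectively. Let $E_n$ be the time from $s_n$ to the next real tick, so that $\E E_n^2=2$.

If $\hat X=j$ at the end of the selected interval, the pieces in the cycle are the shadow mismatch periods and at most one piece of length at most $E_n$. Otherwise the cycle is a single piece, and its selected interval is shorter than $E_n$. If this cycle has no unselected interval, its squared length is at most $2E_n^2+2G^2$. If it has one, its squared length is at most $2E_n^2+4P(\sum G^2+\sum H^2)$. In this last case the burst was completed without a real tick. Given the source and the whole shadow trajectory, that has probability at most $e^{-K_j}$.

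Let $m$ be the expected number of in-sync intervals that begin by $T$, and let $\mathcal A=\E\int_0^{T+1}\Delta\,dt$. The lengths $G$, truncated at $T$, satisfy $\E\sum G^2\le2\mathcal A$. Each $H$ has conditional second moment $2/\sigma_j^2$. Therefore
\begin{align}
\E\sum|\mathrm{piece}|^2\le(4+8P\epsilon)(m+\mathcal A).
\end{align}
Each shadow mismatch period lasts at least $1/(1+\kappa)$ with conditional probability at least $1/e$, since ending it takes a jump or a tick. Hence $m\le1+2e(1+\kappa)^2\mathcal A$. The real area on $[0,T]$ thus has mean at most $C_\kappa(1+P\epsilon)(1+\mathcal A)$. Finally, $P\epsilon\le1+C_\kappa b^{-1}e^{-\beta(1+1/\kappa)}$. Dividing by $T$ and optimizing over the shadow policy completes the proof.
\end{Proof}

\section{Relaxed System}\label{sec:relaxed}
We now drop the freshness rule. Define the \emph{target} $S(t)$ to be the value in service in the shadow channel, or $Y(t)$ if that channel is idle, with $S(0^-)=X(0)$. The blind policy is the following.
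\begin{center}
\emph{Whenever $S$ changes, send its new value, replacing any packet in service.}
\end{center}
If the shadow is fresh, every value sent is a current or an earlier observation of the source.

\begin{Proof}{ of Theorem~\ref{th:relaxed}}
(i) A shadow delivery leaves $S$ unchanged. So $S$ changes only when the shadow starts or drops a packet, and each packet is dropped at most once.

(ii) Include the whole source path and the private randomness of the feedback policy in the information available at time zero. The two tick processes remain independent Poisson processes, and $S(t^-)$ is predictable. In each system, the estimate after one of its own ticks at time $u$ is $S(u^-)$. Decomposing according to the last tick before $T$, the compensation formula gives, for every bounded $\varphi$,
\begin{align}
\E\,\varphi(X,Y(T))=e^{-T}\,\E\,\varphi(X,X(0))+\int_0^Te^{-(T-u)}\,\E\,\varphi(X,S(u^-))\,du=\E\,\varphi(X,\hat X(T)).
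\end{align}

(iii) Part (ii) does not control the AoII, which depends on the estimate over a whole interval. Fix $T$ and write $\av Z=\E\int_0^TZ(t)\,dt$. Let $r(t)$ be the time from $t$ until the source next equals $Y(t)$, capped at $T-t$. It is zero when the shadow is in sync. Define $\hat r(t)$ and $\rho(t)$ in the same way for $\hat X(t)$ and $S(t^-)$. A shadow tick replaces $r$ by $\rho$, and a real tick replaces $\hat r$ by $\rho$. Put
\begin{align}
y(x)=1-e^{-x},\qquad h(x)=1-(1+x)e^{-x},\qquad g=e^{-\rho}.
\end{align}
These satisfy
\begin{align}
y+y'=1,\qquad h+h'=y,\qquad g+\rho g+h(\rho)=1,\qquad(\rho g)^2\le2g\,h(\rho).\label{eq:elem}
\end{align}

Let $\psi$ be smooth with $\psi(0)=0$, and let $k\in\{1,2\}$. The process $\psi(r)\Delta^k$ is continuous between ticks, because $\Delta=0$ when a mismatch begins and $r$ tends to zero when the source returns. At a shadow tick it jumps by $(\psi(\rho)-\psi(r))\Delta^k$. Its drift, meaning its derivative between ticks plus its jump size at a tick, is
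\begin{align}
k\,\psi(r)\Delta^{k-1}+\big(\psi(\rho)-\psi(r)-\psi'(r)\big)\Delta^k.\label{eq:drift}
\end{align}
The process is bounded and vanishes at $0$ and $T$, so the integral of its drift has mean zero. The choices $(\psi,k)=(y,1)$, $(y,2)$ and $(h,1)$ give
\begin{align}
\av{g\Delta}=\av{y(r)},\qquad\av{g\Delta^2}=2\av{y(r)\Delta},\qquad\av{h(\rho)\Delta}\le\av{y(r)\Delta}.
\end{align}
The same relations hold for $(\hat r,\hat\Delta)$. By (ii), $\av{y(\hat r)}=\av{y(r)}$. Put $V=y(\hat r)\hat\Delta$, $v=\av V$ and $a=\av\Delta$. We obtain
\begin{align}
\av{g\hat\Delta}=\av{g\Delta}\le a,\qquad\av{g\Delta^2}\le2a,\qquad\av{g\hat\Delta^2}=2v,\qquad\av{h(\rho)\hat\Delta}\le v.\label{eq:moments}
\end{align}
By \eqref{eq:elem}, \eqref{eq:moments} and the Cauchy--Schwarz inequality,
\begin{align}
\av{(g+\rho g)\hat\Delta}\le a+\sqrt{2av},\qquad\av{g\Delta\hat\Delta}\le2\sqrt{av}.\label{eq:cs}
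\end{align}

To link the two systems, let $W=y(r)\Delta+h(r)$. The term $h(r)$ has drift $h(\rho)-y(r)$, and it also jumps upward when a source jump starts a mismatch. Hence $W$ has drift $h(\rho)-g\Delta$, together with these upward jumps. By \eqref{eq:drift}, $V$ has drift $y(\hat r)-g\hat\Delta$. Almost surely $W$ and $V$ never jump together, and $WV$ vanishes at $0$ and $T$. Since $V\ge0$, the product rule gives
\begin{align}
\av{(h(\rho)-g\Delta)V}+\av{W(y(\hat r)-g\hat\Delta)}\le0.
\end{align}
Using $V\le\hat\Delta$ and $0\le W\le\Delta+1$, we deduce that
\begin{align}
\av{h(\rho)V}\le2\av{g\Delta\hat\Delta}+\av{g\hat\Delta}\le4\sqrt{av}+a.
\end{align}
Together with \eqref{eq:elem} and \eqref{eq:cs}, this gives $v\le2a+(4+\sqrt2)\sqrt{av}$, and so $\sqrt v\le5.77\sqrt a$. Finally,
\begin{align}
\av{\hat\Delta}=\av{(g+\rho g)\hat\Delta}+\av{h(\rho)\hat\Delta}\le a+\sqrt{2av}+v\le43a.
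\end{align}
\end{Proof}

\section{Numerical Example}
The following numbers are evaluations of the proved bounds, not simulations. Take $\sigma=\mu=1$, $b=10^{-6}$, and the four-state source of Appendix~\ref{app:four}. With feedback, MAoII at most $3$ is achievable. By \eqref{eq:fourlb}, every fresh blind policy has MAoII above $5300$ with budget $b$, and above $710$ with budget $2b$. Reaching $3$ takes a budget above $4.7b$. With budget $2b$, the relaxed blind policy has MAoII at most $129$. As $b$ decreases along this family of sources, the bound $129$ stays fixed, whereas the first two lower bounds grow in proportion to $1/b$.

\section{Conclusions}
We determined the worst-case value of feedback for AoII sampling of CTMCs over an exponential-delay channel. With fresh packets, it is of order $\sqrt{1+\sigma/\mu}$ when sampling is unlimited. For fixed $\sigma/\mu$ and small budgets, a bounded loss in AoII costs a logarithmic factor in sampling rate, with leading constant $\sigma/(\sigma+\mu)$. Allowing old values to be kept in service and re-sent reduces both losses to absolute constants. We have not optimized the constants. The dependence on $\kappa$ of the constants in Theorem~\ref{th:budget}, its upper bound for $\beta<3$, and the case of non-exponential delays remain open.

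\appendices

\section{Proof of Lemma~\ref{lem:tools}}\label{app:tools}
(a) Stage $i$ takes place with probability at most $(1-p)^{i-1}$. By Minkowski's inequality, the total length has $L^2$ norm at most $\sqrt v\sum_{i\ge1}(1-p)^{(i-1)/2}\le2\sqrt v/p$.

(b) Let $Z_n$ be the length of the piece that ends at $s_n$, or zero if there is none. It is known at time $s_n$. The pieces ending at $s_n$ and $s_{n+k}$ can share a gap only on the event $D_{n,k}$ that $\mathcal Z$ misses $[s_n,s_{n+k})$. Given the past at $s_n$, this event has probability at most $(1-p)^k$. By the Cauchy--Schwarz inequality,
\begin{align}
\E[Z_nZ_{n+k}\one_{D_{n,k}}]\le(1-p)^{k/2}\,\frac{\E Z_n^2+\E Z_{n+k}^2}2 .
\end{align}
Now $1+2\sum_{k\ge1}(1-p)^{k/2}\le4/p$. So if we add the $Z_n$ within each gap, square, and sum over the gaps, the mean is at most $(4/p)\sum_n\E Z_n^2$. Each gap has at most one further piece, and $(x+z)^2\le2x^2+2z^2$ gives the claim.

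(c) The ticks cut the stretch into $1+\E D$ intervals on average. Each is no longer than the exponential wait from its start to the next tick. Half the square of this wait has conditional mean one. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:classes}}\label{app:classes}
Say that $k$ is \emph{regular from $s$} if the source visits $k$ in every closed unit subinterval of $[s,s+3]$. Missing such a subinterval adds at least $1/2$ to $\int a_k$. Thus, from a stopping time at which $X=k$, regularity fails with probability at most $2f(k)$.

Let $j$ and $k$ be stable, and write $p_{jk}=\Prob_j(\tau_k\le1)$. Start the chain at $j$. Let $\mathcal E$ be the event that $\tau_k\le1$, $j$ is regular from $0$, and $k$ is regular from $\tau_k$. Then $\Prob_j(\mathcal E)\ge p_{jk}-4\eta$. On $\mathcal E$, the first time $s\ge1$ with $X(s)=j$ satisfies $s\le2$, and $k$ is visited in $[s,s+1]$. The strong Markov property at $s$ gives $\Prob_j(\mathcal E)\le p_{jk}^2$. Therefore $p_{jk}(1-p_{jk})\le0.04$, and either $p_{jk}\le0.1$ or $p_{jk}\ge0.9$.

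Write $j\sim k$ in the second case. This relation is reflexive. On $\mathcal E$, the state $j$ is visited in $[\tau_k,\tau_k+1]$. Hence $p_{kj}\ge p_{jk}-0.04$, and the dichotomy makes the relation symmetric. Now let $j\sim k\sim l$ and start at $k$. With probability at least $0.78$, both $j$ and $l$ are hit by time $1$ and $l$ is regular from $\tau_l$. On this event $l$ is visited in $[\tau_j,\tau_j+1]$. So $p_{jl}\ge0.78$ and $j\sim l$.

Finally, start at a stable state $k$, and let $q$ be the probability of reaching another class by time $1$. After doing so, the source avoids $k$ for one unit with probability at least $0.9$. Hence $0.9q\le2f(k)$, so $q\le2.3f(k)\le0.023$. Applying this at each successive change of class, the expected number of changes in $[0,1]$ is at most $2.3f(k)/(1-0.023)\le3f(k)$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:area}}\label{app:area}
\emph{Occupation.} Start at the anchor, and let $o\le o_\alpha$ be the expected time spent there during $[0,1]$. The time spent elsewhere has mean $1-o$. It consists of at most $\kappa o$ intervals on average, whose squared lengths have expected sum at most $2f_\alpha$. The Cauchy--Schwarz inequality gives $(1-o)^2\le2\kappa of_\alpha$. Thus $o\ge1/2$ or $1/o\le8\kappa f_\alpha=8\theta\delta_\alpha$.

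\emph{Blocks.} Write the length of a block as $2+O$, and call its last $O$ units the overshoot. The anchor is absent during the overshoot, so $\E\min\{O,1\}^2\le2f_\alpha$. The last block of an episode lasts at least $\sqrt\theta\ge3$, so it has $O\ge1$. A block is therefore the last with probability at most $2f_\alpha$.

If $O>1$, split the rest of the block into stages. Each stage waits for a visit to $G_\alpha$ and then lasts one more unit, unless the block ends earlier. A stage has length at most $\sqrt\theta+1$. By Lemma~\ref{lem:classes}, it ends the block with probability at least $0.9$. Lemma~\ref{lem:tools}(a) gives $\E[O^2\mid O>1]\le C\theta$, and hence
\begin{align}
\E O^2\le C\theta f_\alpha=C\delta_\alpha\le C.\label{eq:over}
\end{align}

We next bound the area of one episode, with the AoII counted from zero at its start. We stop the episode at the end of its last block that begins by $T$. Let $\bar n$ be its expected number of blocks, given the past at its start. By \eqref{eq:over} and Wald's identity, its expected length is at most $C\bar n$.

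\emph{Before the first update.} By the strong Markov property, the maximum that defines $o_\alpha$ is attained at some $x\in G_\alpha$. A block reaches $x$ in its first unit with probability at least $0.9$. The armed time $L\le1$ in the unit after that visit has mean $o_\alpha$, and $1-e^{-L}\ge L/2$. So each block contains an update with probability at least $0.45\,o_\alpha$. By Lemma~\ref{lem:tools}(a), the area before the first update has mean at most $Co_\alpha^{-2}$.

\emph{After the first update.} From this point $\hat X\in G_\alpha$. Let $\ell$ range over the lengths of the mismatch periods in the rest of the episode. Consider an update to $k$ at time $t_1$, and let $t^*$ be the next update or the end of the episode. Let $t_{i+1}$ be the first time at or after $t_i+1$ with $X=k$. At most $1+t^*-t_1$ of the $t_i$ precede $t^*$. Each mismatch period in $[t_1,t^*]$ begins in $(t_i,t_i+1]$ for one of them. The periods that begin in a given such interval contribute at most $2f(k)\le2\delta_\alpha$ on average to $\sum\min\{\ell,1\}^2$. The expected number of updates is at most the expected length of the episode. Summing over the updates,
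\begin{align}
\E\sum\min\{\ell,1\}^2\le C\delta_\alpha\bar n.\label{eq:short}
\end{align}

In particular, the expected number of periods with $\ell>1$ is at most $C\delta_\alpha\bar n$. For such a period, consider the block in which it reaches age one. Then $\ell\le3+\ell_1+\ell_2$, where $\ell_1$ is its part in the overshoot of that block and $\ell_2$ is its part in later blocks. The parts $\ell_1$ are disjoint, so $\E\sum\ell_1^2\le C\delta_\alpha\bar n$ by \eqref{eq:over}. Each later block starts at the anchor while $\hat X$ is in the same class, and so it ends the period with probability at least $0.9$. By Lemma~\ref{lem:tools}(a), $\ell_2$ has conditional second moment at most $C$. With \eqref{eq:short}, this gives $\E\sum\ell^2\le C\delta_\alpha\bar n$.

\emph{Total area.} An episode thus has expected area at most $C(o_\alpha^{-2}+\delta_\alpha\bar n)$. By Lemma~\ref{lem:tools}(c), a default stretch, stopped after its last slot that begins by $T$, has expected area at most twice its expected number of slots. Both bounds count the AoII from zero. Removing the artificial resets at the starts of episodes costs a factor of at most two, since each resulting piece was cut at most once. To remove those at the ends of episodes, apply Lemma~\ref{lem:tools}(b) to the real in-sync times. We may take $p=1-1/e$, because the sensor is armed for one unit after each episode. This proves \eqref{eq:three}. \hfill$\blacksquare$

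\section{The Lower Bound in Theorem~\ref{th:unlimited}}\label{app:star}
The ratio is always at least one, so we may assume that $\kappa$ exceeds a large absolute constant. In this appendix, $\theta=\sqrt{\kappa/2}$ and $n=\lceil\theta^7\rceil$. Let $X=(U,V)$ have independent coordinates. The bit $U$ flips at rate $\theta^{-2}$, and its sojourns are called \emph{phases}. The coordinate $V$ moves from $0$ to a uniformly chosen \emph{leaf} in $\{1,\dots,n\}$ at total rate $\theta^2$, and from each leaf back to $0$ at rate $\theta$. All exit rates are at most $\kappa$. The state $(U,0)$ is the \emph{hub} of the current phase.

\emph{With feedback.} In each phase, keep a fresh packet in service at all times until the hub is delivered, and then stay silent. The mean time to the first tick with $V=0$ is $1+\theta$ from $V=0$, and $1+\theta+1/\theta$ from a leaf. By Lemma~\ref{lem:tools}(c), the first part of a phase has expected area at most $\theta+3$, counted from zero. Later mismatch periods lie within leaf sojourns. These begin at average rate at most $\theta$ and have mean area $\theta^{-2}$. A phase contains a tick, and hence an in-sync time, with probability at least $1/2$. Lemma~\ref{lem:tools}(b), applied at the starts of phases, gives
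\begin{align}
\Mfb(\infty)\le C\big(\theta^{-2}(\theta+3)+\theta^{-1}\big)\le C/\theta.
\end{align}

\emph{Without feedback.} It suffices to show that $\Mbl(\infty)\ge c$. Fix two consecutive phases, and cut the second into cells of length $w=\theta/100$, the last possibly shorter. Let $\mathcal E$ be the event that:
\begin{enumerate}
\item both phases have lengths in $[\theta^2,2\theta^2]$;
\item in the second phase, no leaf is visited twice and no leaf sojourn exceeds $1/10$;
\item the source spends at most $1/10$ at the hub in each cell.
\end{enumerate}
The first condition has probability $(e^{-1}-e^{-2})^2>0.054$. Given a path of $U$ that satisfies it, the number of leaf sojourns in the second phase is dominated by one plus a Poisson variable with mean $2\theta^3$. So the second condition fails with probability $O(\theta^6/n+\theta^3e^{-\theta/10})$. The indicator of $V=0$ has mean $1/(1+\theta)$ and covariance at most $\theta^{-1}e^{-\theta^2t}$ at lag $t$. The hub time in a cell therefore has mean at most $1/100$ and variance at most $\theta^{-2}$. By Chebyshev's inequality over the $O(\theta)$ cells, the third condition fails with probability $O(1/\theta)$. Thus $\Prob(\mathcal E)\ge1/20$, whatever the starting time of the pair.

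Condition on a source path in $\mathcal E$ and on the sensor's private randomness. The indicator $u(t)$ of being armed is now deterministic. Let $\pi(t)$ be the probability that $\hat X(t)$ is the hub of the second phase. During that phase,
\begin{align}
\pi'(t)=u(t)\big(\one\{V(t)=0\}-\pi(t)\big).\label{eq:belief}
\end{align}

Take an interval of length $\ell\ge1$ in the second phase on which $\pi\le2/3$. Let $d=\int u\,dt\le\ell$ be its expected number of updates. The updates cut it into $1+d$ stretches on average. On a stretch where $\hat X$ is not the hub, the source agrees with $\hat X$ on at most one interval, of length at most $1/10$. These stretches therefore contain at most $2(1+d)$ mismatch intervals on average. Their expected total length is at least $\ell/3-(1+d)/10\ge\ell/8$. By the Cauchy--Schwarz inequality, the expected area of the interval is at least
\begin{align}
\frac{\ell^2}{256(1+d)}.\label{eq:stretch}
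\end{align}
There are three cases.
\begin{itemize}
\item Suppose that $\pi>1/3$ at the start of the second phase. No update in the first phase can produce this hub. So with probability above $1/3$ it was the estimate throughout the first phase, and the expected area is at least $\theta^4/6$.
\item Suppose that $\pi\le2/3$ throughout the second phase. Then \eqref{eq:stretch} gives an expected area of at least $\theta^2/512$.
\item Otherwise, on some interval of length $\ell$, $\pi$ rises from $1/3$ to $2/3$ while staying between these values. By \eqref{eq:belief}, the hub time in this interval is at least $(1+d)/3$. By the third condition, it is at most $(\ell/w+2)/10$. Hence $\ell\ge w$ and $1+d\le\ell/w$. Now \eqref{eq:stretch} gives an expected area of at least $w^2/256$.
\end{itemize}
On $\mathcal E$, the pair thus lasts at most $4\theta^2$ and has expected area at least $c\theta^2$. Pairs start at rate $\theta^{-2}$, and each phase belongs to at most two of them. Therefore $\Mbl(\infty)\ge c$. \hfill$\blacksquare$

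\section{The Lower Bound in Theorem~\ref{th:budget}}\label{app:four}
First take a binary source that flips at rate $\nu=\min\{b,\kappa\}$. Transmitting at every mismatch gives $R\le\nu$ and $\mathrm{MAoII}\le\nu$. The unit-interval argument of Section~\ref{sec:model} shows that every policy has $\mathrm{MAoII}\ge\nu e^{-1-\kappa}/54$. The supremum is therefore at least $c_\kappa$. This proves the bound when $b>\kappa/2$, since the second term is then at most $2/\kappa$.

For $b\le\kappa/2$, let $X=(U,V)$ consist of two independent bits. The bit $U$ flips at rate $\nu=b/(1+\kappa)$, and $V$ flips at rate $\kappa-\nu\ge\kappa/2$. Every exit rate equals $\kappa$.

\emph{With feedback.} Transmit exactly when $V=0$ and $X\ne\hat X$. There is at most one delivery per sojourn of $U$, and each sample is delivered with probability $1/(1+\kappa)$. Hence $R\le(1+\kappa)\nu=b$. The system is in sync at every tick with $V=0$. By reversibility, the stationary mean time since the last such tick equals the mean time to the next one, which is $2+1/(2(\kappa-\nu))$. Therefore $\Mfb(b)\le2+1/\kappa$.

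\emph{Without feedback.} Let $R\le\beta b$, for any $\beta>0$. Let $L_i$ be the length of the $i$th sojourn of $U$, and let $J_i$ be the armed time in it. Given the source and the private randomness, let $q_i$ be the probability that the first coordinate of $\hat X$ is wrong throughout this sojourn. Fresh updates can only correct that coordinate. So $q_i=(1-q_{i-1})e^{-J_i}$, and hence $q_{i-1}+q_i\ge e^{-J_i}$. The expected area of the first $n$ sojourns is at least
\begin{align}
\frac12\sum_{i=1}^n\E[q_iL_i^2]\ \ge\ \frac14\sum_{i=2}^n\E\big[e^{-J_i}\min\{L_{i-1},L_i\}^2\big]\ \ge\ \frac{(n-1)e^{-2\gamma}}{16\nu^2}\,e^{-\bar J_n}.
\end{align}
Here $\bar J_n=\frac1{n-1}\sum_{i=2}^n\E J_i$, and $\gamma$ is Euler's constant. The last step is Jensen's inequality, with $\E\ln\min\{L_{i-1},L_i\}=-\gamma-\ln(2\nu)$.

Each sample gives an expected armed time of at most $1/\kappa$. The end $t_n$ of the $n$th sojourn satisfies $\E|t_n-n/\nu|=O(\sqrt n)$. It follows that
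\begin{align}
\limsup_{n\to\infty}\bar J_n\le\frac{\beta b}{\kappa\nu}=\beta(1+1/\kappa).
\end{align}
For each $\varepsilon>0$, the area up to $t_n$ exceeds the area up to $(1+\varepsilon)n/\nu$ by at most $t_n^2\one\{t_n>(1+\varepsilon)n/\nu\}$, whose mean tends to zero. Since $e^{-2\gamma}/16>1/51$, we conclude that
\begin{align}
\Mbl(\beta b)\ \ge\ \frac{1+\kappa}{51\,b}\,e^{-\beta(1+1/\kappa)}.\label{eq:fourlb}
\end{align}
Dividing by $2+1/\kappa$ and combining with the binary source proves the lower bound. \hfill$\blacksquare$

\end{document}
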